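\documentclass[letterpaper,11pt,reqno,oneside]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\ep}{\varepsilon}
\newcommand{\FL}{F^{(a)}_{\mathrm{LUE},m}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The restricted maximum via Taylor's formula]{The restricted maximum of
non-intersecting Brownian bridges via Taylor's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cM_N(p)$ be the greatest height reached up to time $p$ by $N$
non-intersecting Brownian bridges from $0$ to $0$ on $[0,1]$. Yalanda and
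Zalduendo proved that, for fixed $N$ and $p\to0$, $\cM_N(p)^2/(2p)$ converges in
law to the largest charge of a Laguerre Unitary Ensemble of size
$\lfloor (N+1)/2\rfloor$ and parameter $(-1)^N/2$. We give a short elementary
proof. The Karlin--McGregor formula expresses the limiting law as an $N\times N$
Wronskian. One application of Taylor's formula makes its matrix block triangular:
one diagonal block has determinant one, and the other gives the Laguerre
distribution. The argument also yields two-sided bounds for every $p\in(0,1)$.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Model and motivation}

Let $B_1(t)<\dots<B_N(t)$, $t\in(0,1)$, be \emph{non-intersecting Brownian
bridges}, that is, standard Brownian bridges from $0$ to $0$ on $[0,1]$
conditioned in Doob's sense to avoid one another. At each fixed time their
positions are, up to scale, the eigenvalues of a matrix from the Gaussian Unitary
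Ensemble. Other random matrix ensembles appear when one maximizes over time. Put
\[
\cM_N(p)=\max_{t\in[0,p]}B_N(t),\qquad p\in(0,1].
\]
Nguyen and Remenik \cite{NR} identified $4\cM_N(1)^2$, in law, with the top
eigenvalue of a Laguerre Orthogonal Ensemble. At the other end of the range of
$p$, Yalanda and Zalduendo \cite{YZ} found that the limit of $\cM_N(p)/\sqrt p$ as
$p\to0$ is described by a Laguerre Unitary Ensemble with only about $N/2$ charges,
whose parameter depends on the parity of $N$.

The purpose of this note is to give a simpler proof of the second result. In this
proof the halving of the size has a plain cause: odd polynomials evolve under the
heat flow in the same way with or without an absorbing wall at the origin, so half
of the columns of the relevant determinant do not see the wall.

\subsection{Main result}

For $m\ge1$ and $a>-1$, the \emph{generalized Laguerre Unitary Ensemble} (LUE) is
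the law on $\{0<\lambda_1<\dots<\lambda_m\}$ with density proportional to
\begin{equation}\label{eq:LUE}
\prod_{1\le i<j\le m}(\lambda_j-\lambda_i)^2\prod_{i=1}^m\lambda_i^a e^{-\lambda_i}.
\end{equation}
We write $\FL$ for the distribution function of $\lambda_m$, which is continuous.
The limit \eqref{eq:limit} below is Theorem~1 of \cite{YZ}.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $m=\lfloor(N+1)/2\rfloor$ and $a=\frac12(-1)^N$. For every $r\ge0$,
\begin{equation}\label{eq:limit}
\lim_{p\to0}\PP\big(\cM_N(p)\le\sqrt p\,r\big)=\FL(r^2/2).
\end{equation}
More precisely, for every $r\ge0$ and $p\in(0,1)$,
\begin{equation}\label{eq:bounds}
\FL\Big(\frac{(1-p)r^2}{2}\Big)\le\PP\big(\cM_N(p)\le\sqrt p\,r\big)
\le\FL\Big(\frac{r^2}{2(1-p)}\Big).
\end{equation}
\end{theorem}

Thus $\cM_N(p)/\sqrt p$ converges in law to a non-negative random variable
$\hat\cM_N(0)$, and $\hat\cM_N(0)^2/2$ is distributed as the largest charge in
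\eqref{eq:LUE}.

\subsection{Matrix model and earlier proofs}

The limit has a matrix interpretation, noted in \cite[Section~1.3]{YZ}. Let $G$ be
an $(N+1)\times(N+1)$ matrix of independent real standard Gaussians. The matrix
$\frac{\mathrm i}2(G-G^{\mathsf T})$, from the \emph{Antisymmetric Gaussian
Ensemble}, has $m$ positive eigenvalues, and their squares have the law
\eqref{eq:LUE} with $m$ and $a$ as in the theorem \cite{DF}. Hence $\hat\cM_N(0)$
has the law of $\sqrt2$ times its largest eigenvalue.

We know of two earlier routes to \eqref{eq:limit}. The proof in \cite{YZ} starts
from the path-integral Fredholm determinants of \cite{BCR,NR} and takes two limits
in trace norm. It then matches two determinants of different sizes through an
explicit matrix factorization, which is verified by a series of summation
identities for Hermite polynomials of real and imaginary argument.

The second route is indicated in \cite[Section~1.3]{YZ}. Brownian scaling reduces
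the problem to the running maximum of Dyson Brownian motion. Borodin, Ferrari,
Pr\"ahofer, Sasamoto and Warren \cite[Theorem~1]{BFPSW} showed that this maximum
has the law of the top particle in a non-colliding system with a wall, and the
fixed-time laws of such systems (see \cite{KT}) lead to \eqref{eq:LUE}. Their
proof uses the representation of the top eigenvalue process by Brownian last
passage percolation, a time reversal, a determinantal transition density for
reflected Brownian motions, and an intertwining obtained by integrating over
interlacing arrays. It also gives an identity between processes, which we do not
recover. For versions with drifts see \cite{FW}, and \cite{Rah} for a Fredholm
determinant formula in that setting.

We keep the scaling reduction suggested in \cite{YZ}, and then compute the law of
the running maximum directly, using neither Fredholm determinants nor the results
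of \cite{BFPSW}. The method of Section~\ref{sec:wronskian}, which is to apply the
Karlin--McGregor formula with a wall and let the starting points merge, is a
standard approach to maximal heights; see for instance \cite{SMCR}. The step that
we have not seen elsewhere is the use of Taylor's formula \eqref{eq:taylor} to
halve the resulting determinant. It takes the place of the factorization in
\cite{YZ} and of the intertwining in \cite{BFPSW}, and it treats both parities of
$N$ at once.

\section{Wronskian formula for the limiting distribution of the restricted
maximal height}\label{sec:wronskian}

In this section we express the limit in \eqref{eq:limit} as a Wronskian. Let
$\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and
let
\[
q(x,y)=\phi(y-x)-\phi(y+x).
\]
By the reflection principle, for $x,y>0$ this is the time-one transition density
of Brownian motion killed at $0$. Define smooth functions on $\RR$ by
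\begin{equation}\label{eq:defU}
u_j(x)=\int_0^\infty q(x,y)\,\frac{y^j}{j!}\,dy\quad(j\ge0),\qquad
U_N(r)=\det\big[u_j^{(i)}(r)\big]_{i,j=0}^{N-1}.
\end{equation}

Let $W$ be an $N\times N$ Hermitian Brownian motion started at $0$. Its diagonal
entries, and $\sqrt2$ times the real and imaginary parts of its entries above the
diagonal, are independent standard Brownian motions. Write $\lambda_{\max}$ for
the largest eigenvalue, and put
\[
S_N=\max_{t\in[0,1]}\lambda_{\max}(W(t)),\qquad
\Delta(x)=\prod_{1\le i<k\le N}(x_k-x_i).
\]

We use four classical facts. In (F2) and (F3), $X$ is a standard Brownian motion
in $\RR^N$ started at a point $x$ with $0<x_1<\dots<x_N$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=3pt]
\item \emph{Matrix bridge} (see \cite[Section~2]{FW}). The process
$(B_1(t),\dots,B_N(t))_{t\in[0,1)}$ has the law of the ordered eigenvalues of
$(1-t)W(t/(1-t))$.
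\item \emph{Dyson Brownian motion as a Doob transform} \cite{Dys,Gra}. The law of
the ordered eigenvalues of $(\diag(x)+W(t))_{t\in[0,1]}$ has, with respect to the
law of $X$, the density
\[
\frac{\Delta(X(1))}{\Delta(x)}\,
\mathbf 1\{X_1(t)<\dots<X_N(t)\text{ for all }t\in[0,1]\}.
\]
\item \emph{Karlin--McGregor formula} \cite{KM}. For $0<y_1<\dots<y_N$,
\[
\PP\big(0<X_1(t)<\dots<X_N(t)\ \forall\, t\in[0,1],\ X(1)\in dy\big)
=\det[q(x_i,y_k)]_{i,k=1}^N\,dy.
\]
\item \emph{Andr\'eief's identity} \cite{And}. If $0\le b\le\infty$ and the
products $f_ig_j$, $1\le i,j\le n$, are integrable on $(0,b)$, then
\[
\int_{0<y_1<\dots<y_n<b}\det[f_i(y_k)]\,\det[g_j(y_k)]\,dy
=\det\Big[\int_0^b f_i(y)g_j(y)\,dy\Big]_{i,j=1}^n.
\]
\end{enumerate}

\begin{prop}\label{prop:wronskian}
For every $N\ge1$ and $r\ge0$ we have $\PP(S_N\le r)=U_N(r)$.
\end{prop}

\begin{proof}
Take $\ep>0$ and $x_i=r+i\ep$ for $1\le i\le N$. Let $E_\ep$ be the event that
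$\diag(x)-W(t)$ is positive definite for all $t\in[0,1]$. As quadratic forms,
$rI<\diag(x)\le(r+N\ep)I$, and so
\[
\{S_N\le r\}\subseteq E_\ep\subseteq\{S_N\le r+N\ep\}.
\]
Therefore $\PP(E_\ep)\to\PP(S_N\le r)$ as $\ep\downarrow0$.

Since $-W$ has the same law as $W$, (F2) and (F3) give
\[
\PP(E_\ep)=\int_{0<y_1<\dots<y_N}\det[q(x_i,y_k)]\,\frac{\Delta(y)}{\Delta(x)}\,dy.
\]
Here $\Delta(x)=\ep^{N(N-1)/2}\prod_{j=0}^{N-1}j!$, and $\Delta(y)$ is the
Vandermonde determinant $\det[y_k^j]$ with $0\le j\le N-1$ and $1\le k\le N$.
Write $\nabla_\ep f(z)=(f(z+\ep)-f(z))/\ep$. Applying (F4), and then taking
successive differences of rows, we get
\[
\PP(E_\ep)=\ep^{-N(N-1)/2}\det\big[u_j(r+\ep+i\ep)\big]_{i,j=0}^{N-1}
=\det\big[\nabla_\ep^i u_j(r+\ep)\big]_{i,j=0}^{N-1}.
\]
The functions $u_j$ are smooth, so this tends to $U_N(r)$ as $\ep\downarrow0$.
\end{proof}

\begin{corollary}\label{cor:bounds}
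For every $N\ge1$, $r\ge0$ and $p\in(0,1)$,
\[
U_N\big(r\sqrt{1-p}\,\big)\le\PP\big(\cM_N(p)\le\sqrt p\,r\big)
\le U_N\big(r/\sqrt{1-p}\,\big).
\]
\end{corollary}

\begin{proof}
By (F1) we may take $B_N(t)=(1-t)\lambda_{\max}(W(t/(1-t)))$. Let $Y$ be the
maximum of $\lambda_{\max}(W(s))$ over $0\le s\le p/(1-p)$. Since $Y\ge0$, and
$1-p\le1-t\le1$ for $t\in[0,p]$, we have
\[
(1-p)Y\le\cM_N(p)\le Y.
\]
By Brownian scaling, $Y$ has the law of $\sqrt{p/(1-p)}\,S_N$. Now apply
Proposition~\ref{prop:wronskian}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

It remains to identify the Wronskian. Let $m$ and $a$ be as in
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:laguerre}
For every $N\ge1$ and $r\ge0$ we have $U_N(r)=\FL(r^2/2)$.
\end{prop}

Together with Corollary~\ref{cor:bounds} this gives \eqref{eq:bounds}, and
\eqref{eq:limit} follows by the continuity of $\FL$. The proposition rests on the
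following properties of $u_j$, which we check at the end of the section.

\begin{lem}\label{lem:u}
Each $u_j$ is an odd function. If $j$ is odd then $u_j^{(j)}\equiv1$, and if $j$
is even then $u_j^{(j+1)}=2\phi$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:laguerre}]
For $0\le i,j\le N-1$, Taylor's formula for $u_j^{(i)}$, centered at $r$ and
evaluated at $0$, reads
\begin{equation}\label{eq:taylor}
A_{ij}:=\sum_{n=i}^{N-1}\frac{(-r)^{n-i}}{(n-i)!}\,u_j^{(n)}(r)
=u_j^{(i)}(0)+\int_0^r\frac{(-s)^{N-1-i}}{(N-1-i)!}\,u_j^{(N)}(s)\,ds.
\end{equation}
The matrix $A$ is obtained from the matrix in \eqref{eq:defU} by adding to each
row a combination of later rows. Hence $\det A=U_N(r)$.

By Lemma~\ref{lem:u}, the first term on the right of \eqref{eq:taylor} vanishes
when $i$ is even, and the second vanishes when $j$ is odd. Listing the even
indices first, in both rows and columns, we therefore have
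\[
A=\begin{pmatrix}A^{\mathrm{even}}&0\\ *&A^{\mathrm{odd}}\end{pmatrix}.
\]
The entries of $A^{\mathrm{odd}}$ are $u_j^{(i)}(0)$ with $i,j$ odd, and by the
lemma they equal $1$ for $i=j$ and $0$ for $i>j$. (This block is empty if $N=1$.)
So $U_N(r)=\det A^{\mathrm{even}}$.

For even $i$ and $j$ put $k=N-1-i$ and $l=N-1-j$. These indices run over the
$m$-element set
\[
K=\{\delta,\delta+2,\dots,N-1\},\qquad\text{where }\delta=a+\tfrac12\in\{0,1\}.
\]
The lemma gives $u_j^{(N)}=2\phi^{(l)}=2(-1)^lh_l\,\phi$, where $h_l$ is a monic
polynomial of degree $l$ with the parity of $l$. As $k+l$ is even,
\eqref{eq:taylor} becomes
\[
A_{ij}=\frac2{k!}\int_0^r s^k\,h_l(s)\,\phi(s)\,ds.
\]
Now $h_l(s)-s^l$ is a combination of the powers $s^{l'}$ with $l'\in K$ and
$l'<l$, so column operations replace $h_l(s)$ by $s^l$. Using (F4) and the
Vandermonde determinant in the variables $s_i^2$, we obtain
\begin{align*}
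U_N(r)&=\det\Big[\frac2{k!}\int_0^r s^{k+l}\phi(s)\,ds\Big]_{k,l\in K}\\
&=c_N\int_{0<s_1<\dots<s_m<r}\ \prod_{1\le i<j\le m}(s_j^2-s_i^2)^2
\prod_{i=1}^m s_i^{2\delta}e^{-s_i^2/2}\,ds_1\cdots ds_m,
\end{align*}
with $c_N$ independent of $r$. Substitute $\lambda_i=s_i^2/2$, so that
$s_i^{2\delta}\,ds_i=(2\lambda_i)^a\,d\lambda_i$. Comparison with \eqref{eq:LUE}
shows that $U_N(r)=c_N'\,\FL(r^2/2)$ for another constant $c_N'$. Finally,
$U_N(r)=\PP(S_N\le r)\to1$ as $r\to\infty$, and so $c_N'=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
We have $u_j(x)=v_j(x)-v_j(-x)$, where
\[
v_j(x)=\int_0^\infty\phi(y-x)\,\frac{y^j}{j!}\,dy
=\int_{-\infty}^x\frac{(x-z)^j}{j!}\,\phi(z)\,dz.
\]
In particular $u_j$ is odd. Since $v_0=\Phi$ and $v_j'=v_{j-1}$ for $j\ge1$,
\[
u_j^{(j)}(x)=\Phi(x)-(-1)^j\,\Phi(-x).
\]
This equals $1$ for odd $j$. For even $j$ it equals $2\Phi(x)-1$, whose derivative
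is $2\phi(x)$.
\end{proof}

\end{document}
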